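# Gaussian mixture dynamic programming: contraction with optimal accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian mixtures (GM) can represent returns in Distributional Reinforcement Learning (DRL), provided each Bellman update is reduced back to $K$ components. Antonetti, Donâncio and Forbes state that, for GM rewards, the nearest-point projection for the mixture-Wasserstein distance $\mathrm{MW}_2$ makes this update a contraction. We show that their operator can be discontinuous for every $K\ge2$, and we prove a stronger statement for a different projection. The new update contracts $\mathrm{MW}_2$ on all mixtures with modulus $\gamma$ and preserves expected returns. Its fixed point is within $Ce^{-cK}$ of the true return distribution, and no $K$-component mixture can improve this order. For rewards in $\mathbb R^d$, an explicit scheme contracts $\mathrm{MW}_2$ on mixtures centered on a grid and attains the optimal order $\exp(-\Theta(K^{1/d}))$.

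## 1 Introduction

DRL (Bellemare et al., 2023) estimates the law of the discounted return. A practical algorithm stores finitely many parameters per state, so it alternates the distributional Bellman operator with a projection. Two things are asked of this projection. The combined update should be a contraction, and its fixed point should be close to the true law.

Gaussian mixtures, brought to DRL by Choi et al. (2019), are attractive for the second purpose, since they approximate some smooth laws at an exponential rate (Ma et al., 2024). For the first purpose, Antonetti et al. (2025) proposed the distance $\mathrm{MW}_2$ of Delon & Desolneux (2020). Their Theorem 1 asserts an $\mathrm{MW}_2$ contraction when rewards are Gaussian mixtures. It does not bound the error of the fixed point.

The two requirements are hard to combine. The usual accurate approximations adapt their weights to the target. However, moving a weight $\varepsilon$ between two separated components costs order $\sqrt\varepsilon$ in $\mathrm{MW}_2$, so these approximations are not Lipschitz. In this paper, we show that both requirements can nevertheless be met at their optimal order. Our contributions are the following.

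- We give a counterexample to Theorems 1, 6 and 7 of Antonetti et al. (2025), for every $K\ge2$ and every discount factor (Theorem 2).
- Under the same assumption on rewards, we construct a projection for which the $\mathrm{MW}_2$ contraction holds with modulus $\gamma$. We prove that its fixed point has error $e^{-\Theta(K)}$ in the worst case, and that no choice of weights, means and variances does better (Theorem 1). The main tool is a quadrature rule with fixed weights that is both non-expansive and exponentially accurate (Theorem 3).
- We treat multivariate rewards with an explicit grid scheme, and prove matching upper and lower bounds in every dimension (Theorem 4).

## 2 Distributional RL

Consider a Markov decision process (MDP) with a finite set $\mathcal S$ of state-action pairs, reward laws $\rho(s)$, a discount factor $\gamma\in(0,1)$ and a policy $\pi$. A return function $\bar\eta$ assigns a law to each $s\in\mathcal S$. The Bellman operator is
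$$(\mathcal T^\pi\bar\eta)(s)=\mathrm{Law}\big(R+\gamma Z(S')\big),$$
where $S'$ is the next pair, $Z(S')\sim\bar\eta(S')$, and $R\sim\rho(s)$ is independent of both. Its fixed point $\bar\eta^\pi$ is the true return function, whose means are the values $Q^\pi$.

### 2.1 Representations of the random return

Let $\mathcal M_K$ be the set of univariate GM with at most $K$ components, and $\mathcal M=\bigcup_K\mathcal M_K$. We write $\phi_\sigma$ for the density of $\mathcal N(0,\sigma^2)$, $\phi=\phi_1$, and $\Phi$ for the standard Gaussian distribution function. Our assumption is

**(R)** Each $\rho(s)$ belongs to $\mathcal M$, with component means in $[-M,M]$ and standard deviations in $[\sigma_-,\sigma_+]$, where $\sigma_->0$.

Every finite MDP with GM rewards satisfies (R) for some $M,\sigma_-,\sigma_+$. Set $\tau=\sigma_-/\sqrt3$. Let $\mathcal T_0$ be the Bellman operator obtained by subtracting $2\tau^2$ from the variance of each reward component. Then
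$$\mathcal T^\pi\bar\eta=(\mathcal T_0\bar\eta)*\phi_{\sqrt2\tau}.\tag{1}$$
It is therefore enough to define a projection on laws of the form $\nu*\phi_{\sqrt2\tau}$. Such a law determines $\nu$.

### 2.2 Probability metrics

We denote by $\mathrm W_p$ the Wasserstein distances and by $\mathrm{TV}$ the total variation distance. For mixtures $\eta_i=\sum_k\alpha_{ik}g_{ik}$ with Gaussian components $g_{ik}$,
$$\mathrm{MW}_2^2(\eta_1,\eta_2)=\min_{\lambda}\sum_{k,\ell}\lambda_{k\ell}\,\mathrm W_2^2(g_{1k},g_{2\ell}),$$
where $\lambda$ ranges over couplings of $\alpha_1$ and $\alpha_2$. We have $\mathrm W_2\le\mathrm{MW}_2$ (Delon & Desolneux, 2020). A bar over a metric denotes its maximum over $\mathcal S$. Both $\mathcal T^\pi$ and $\mathcal T_0$ are $\gamma$-contractions for $\overline{\mathrm W}_2$ (Bellemare et al., 2023, Chapter 4).

### 2.3 Analysis of GM dynamic programming

We call *projection* any map into $\mathcal M_K$, applied separately at each $s$. It need not be idempotent or return a nearest point. The projection $\Pi_K$ below uses the fixed weights $w_k$ and the nodes $y_k(\cdot)$ of Section 5.

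> **Algorithm 1: one step $\bar\eta\mapsto\Pi_K\mathcal T^\pi\bar\eta$**
>
> For each $s\in\mathcal S$:
> 1. Form the mixture $\nu=(\mathcal T_0\bar\eta)(s)$.
> 2. Return $\sum_k w_k\,\mathcal N(y_k(\nu),\tau^2)$ as the new law at $s$.

Our main result follows. Proofs are in the Appendix.

**Theorem 1.** *Fix $\gamma,M,\sigma_-,\sigma_+$. There are constants $C,c>0$ and mean-preserving projections $(\Pi_K)_{K\ge1}$, depending only on these four numbers, such that the following hold.*

*(i) For every MDP satisfying (R), every policy, and all return functions with finite second moments,*
$$\overline{\mathrm{MW}}_2(\Pi_K\mathcal T^\pi\bar\eta_1,\Pi_K\mathcal T^\pi\bar\eta_2)\le\gamma\,\overline{\mathrm W}_2(\bar\eta_1,\bar\eta_2).$$
*In particular, $\Pi_K\mathcal T^\pi$ is a $\gamma$-contraction for $\overline{\mathrm{MW}}_2$ on all of $\mathcal M^{\mathcal S}$.*

*(ii) This operator has a unique fixed point $\bar\eta_K$. Its means are $Q^\pi$, and*
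$$\overline{\mathrm W}_2(\bar\eta_K,\bar\eta^\pi)+\overline{\mathrm{TV}}(\bar\eta_K,\bar\eta^\pi)\le Ce^{-cK}.$$

*(iii) If $\sigma_-<\sigma_+$, the return $\eta^\pi$ of the one-state MDP with reward $\frac12\mathcal N(0,\sigma_-^2)+\frac12\mathcal N(0,\sigma_+^2)$ satisfies*
$$\min\{\mathrm W_1(\eta,\eta^\pi),\mathrm{TV}(\eta,\eta^\pi)\}\ge e^{-CK}\qquad\text{for all }K\ge1,\ \eta\in\mathcal M_K.$$

Accuracy $\varepsilon$ thus takes $O(\log(1/\varepsilon))$ components and iterations. The constants do not depend on $|\mathcal S|$ or on the number of reward components. The modulus $\gamma$ is the smallest possible for a mean-preserving projection, as one sees by translating all inputs by the same amount.

## 3 Related work

Table 1 lists the guarantees closest to ours. The first four rows concern bounded rewards, so their assumptions differ from (R). Under (R) the return has a bounded density, and any representation by $K$ atoms has $\mathrm W_1$ error at least $c/K$.

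Table 1: Guarantees with $K$ atoms, bins, moments or components.

| Representation | Contraction | Approximation error |
|---|---|---|
| Categorical (Rowland et al., 2018) | Cramér, $\sqrt\gamma$ | $O(K^{-1/2})$ in Cramér |
| Quantiles (Dabney et al., 2018; Bellemare et al., 2023) | $\mathrm W_\infty$, $\gamma$ | $O(K^{-1})$ in $\mathrm W_1$ |
| Uniform bins (Cai et al., 2026) | Cramér, $\sqrt\gamma$ | $O(K^{-2})$ in Cramér, for regular densities |
| Moments (Bringas Miranda et al., 2026) | no projection | $O(K^{-1})$ in $\mathrm W_1$; $O(K^{-2r})$ in KL for $C^r$ log-densities |
| GM, nearest point (Antonetti et al., 2025) | fails (Theorem 2) | none given |
| GM, Theorem 1 | $\mathrm{MW}_2$, $\gamma$ | $e^{-\Theta(K)}$ in $\mathrm W_2$ and TV |

For multivariate rewards, Wiltzer et al. (2024) obtain a categorical contraction in maximum mean discrepancy. Antonetti et al. (2025) replace the Wasserstein cost between components by a Euclidean one.

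Exponential approximation of a *given* Gaussian convolution by finite mixtures is known. Ma et al. (2024) determine its rate for components with a common variance, using moment matching with target-dependent weights. What is new in Theorem 1 is that this order is attained by an $\mathrm{MW}_2$ contraction. Our lower bound also allows arbitrary variances.

Several ideas in the proofs come from elsewhere. Averaging the quantile function over fixed cells appears in DRL in Achab & Neu (2021). Perturbing one node per cell to obtain a high-order rule with prescribed weights is the approach of Bondarenko et al. (2013). Pushing quantization error to high frequencies is the principle of noise shaping (Daubechies & DeVore, 2003). Lemma 1(d) is a form of Theorem 1.1 of Klartag & Ordentlich (2024). Section 6 uses discrete Gaussian rounding, familiar from lattice cryptography (Peikert, 2010), and the accuracy of Gaussian sums on a grid (see Moitra & Valiant, 2010). The lower bounds use the classical alternation and entropy methods, together with a zero count of Kalai et al. (2010).

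## 4 Mixture-Wasserstein projection

Identify a Gaussian with its mean and standard deviation. Finding the nearest element of $\mathcal M_K$ for $\mathrm{MW}_2$ is then a $K$-means problem, whose solution jumps when two clusterings exchange ranks.

**Theorem 2.** *Let $K\ge2$ and $\gamma\in(0,1)$. There is a finite MDP with $\mathcal N(0,1)$ rewards such that, for every selection $\Pi\eta\in\arg\min_{\eta'\in\mathcal M_K}\mathrm{MW}_2(\eta,\eta')$, the operator $\Pi\mathcal T^\pi$ is discontinuous on $(\mathcal M_K^{\mathcal S},\overline{\mathrm{MW}}_2)$.*

Theorems 1 and 6 of Antonetti et al. (2025) therefore fail for $K\ge2$. The same example applies to their multivariate Theorem 7. The gap is in their Appendix D.8, where conditioning on the cluster labels of two coupled mixtures is replaced by conditioning on one label. A change of projection is thus necessary.

## 5 Non-expansive quadrature

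For a law $\nu$ with distribution function $F_\nu$, let $t_\nu=F_\nu^{-1}\circ\Phi$ be the monotone map sending $\mathcal N(0,1)$ to $\nu$. Given weights $w$, write $\|y\|_w^2=\sum_kw_ky_k^2$.

**Theorem 3.** *Let $b,\tau>0$. For each $K\ge1$ there are at most $K$ positive weights $w_k$ summing to one, and a map $\nu\mapsto(y_k(\nu))_k$ defined on all laws with finite second moment, such that $\sum_kw_ky_k(\nu)$ is the mean of $\nu$ and*
$$\|y(\nu)-y(\nu')\|_w\le\mathrm W_2(\nu,\nu').\tag{2}$$
*Define $\Pi_K(\nu*\phi_{\sqrt2\tau})=\sum_kw_k\mathcal N(y_k(\nu),\tau^2)$. If $t_\nu$ is $b$-Lipschitz and $\eta=\nu*\phi_{\sqrt2\tau}$, then*
$$\mathrm W_2(\Pi_K\eta,\eta)+\mathrm{TV}(\Pi_K\eta,\eta)\le Ce^{-cK},\tag{3}$$
*where $C,c>0$ depend only on $b$ and $\tau$.*

The construction has three steps. First, we convolve $\nu$ with $\phi_\tau$, which strictly contracts centered laws with $b$-Lipschitz $t_\nu$. Second, we average the quantile function over fixed cells, which is non-expansive. Third, we shift the nodes slightly to cancel the low frequencies of the error. The Gaussian components damp the remaining frequencies.

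The difficulty is to keep the cost of the third step below the gain from the first. The tail weights are exponentially small, so a change in the tails must have almost no effect on central nodes. We achieve this by correcting one block of cells at a time, from the center outwards.

## 6 Generalization to multidimensional rewards

Let $\mathcal M_K^d$ be the set of $d$-variate GM with at most $K$ components. Assumption (R) now means that reward components satisfy $\|\mu\|_\infty\le M$ and $\sigma_-^2I_d\preceq\Sigma\preceq\sigma_+^2I_d$. Put $\bar M=M/(1-\gamma)$ and $\bar\sigma=\sigma_+/\sqrt{1-\gamma^2}$. For $L\ge9$, set
$$h=\frac{3\tau}{\sqrt L},\qquad N=\Big\lceil\frac{\bar M+\bar\sigma\sqrt{2L}}h\Big\rceil,\qquad K=(2N+1)^d.$$
Let $\mathcal G\subset\mathcal M_K^d$ consist of the mixtures with covariances $\tau^2I_d$ and means in $h\{-N,\dots,N\}^d$. Let $D_u$ be the law on $h\mathbb Z$ with masses proportional to $\phi_\tau(kh-u)$.

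To project $\nu*\mathcal N(0,2\tau^2I_d)$, draw $Y\sim\nu$. Replace each coordinate $Y_i$, independently, by a draw from the unique $D_u$ whose mean is $Y_i$. Clip the result to $[-Nh,Nh]^d$ and add $\mathcal N(0,\tau^2I_d)$ noise. The resulting law defines $\Pi_{\mathcal G}$.

**Theorem 4.** *Assume (R) in dimension $d\ge1$.*

*(i) $\Pi_{\mathcal G}\mathcal T^\pi$ maps every return function into $\mathcal G^{\mathcal S}$, and is a $\sqrt\gamma$-contraction of $(\mathcal G^{\mathcal S},\overline{\mathrm{MW}}_2)$.*

*(ii) Its fixed point satisfies $\overline{\mathrm W}_1(\bar\eta_{\mathcal G},\bar\eta^\pi)\le C_*\,d\,\bar\sigma\,e^{-L}/(1-\gamma)$, with $C_*$ an absolute constant. This is at most $C\exp(-cK^{1/d})$.*

*(iii) If $\sigma_-<\sigma_+$, then for every $K\ge1$ some two-state MDP satisfying (R) has a return law at $\mathrm W_1$ distance at least $\exp(-CK^{1/d})$ from $\mathcal M_K^d$.*

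*Here $C,c>0$ depend only on $d,\gamma,M,\sigma_\pm$.*

This contraction is weaker than that of Theorem 1, since it has modulus $\sqrt\gamma$ and holds on $\mathcal G^{\mathcal S}$, which contains all iterates after the first step. In exchange, the scheme is linear in the weights and its size is explicit.

## 7 Conclusion

The nearest-point projection does not make GM dynamic programming a contraction. Another projection does, with the best modulus and the best order of accuracy in $K$. Our projections require bounds on the reward parameters, and we have not tracked the dependence of the constants of Theorem 1 on the horizon. That dependence, and sample-based versions of both schemes, remain to be studied.

## A Proofs of main results

Constants $C,c>0$ may change from line to line. The variables $G,G'$ are independent standard Gaussians.

### A.1 Proof of Theorem 1

We use Theorem 3, which is proved in Section A.3.

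**Choice of $b$.** Let $\nu=(\mathcal T_0\bar\eta^\pi)(s)$, with density $f$. Conditioning on the trajectory and on the reward components shows that $\nu$ is an average of Gaussians with means bounded by $M/(1-\gamma)$ and variances in $[\tau^2,\sigma_+^2/(1-\gamma^2)]$.

Recall that $\phi(u)/\Phi(-u)$ is comparable to $1+u$ for $u\ge0$. Hence, at any $x\ge0$, each of these Gaussians has density at least $c(1+x)$ times its upper tail, and that tail is at least $ce^{-Cx^2}$. Both bounds survive averaging. If $x=t_\nu(z)\ge0$, the tail of $\nu$ at $x$ is $\Phi(-z)$, so $z_+\le C(1+x)$ and
$$t_\nu'(z)=\frac{\phi(z)}{f(x)}\le\frac{C(1+z_+)\Phi(-z)}{c(1+x)\Phi(-z)}\le C.$$
The case $x\le0$ is symmetric. Take this constant as $b$ in Theorem 3.

**Proof of (i).** Write $\eta_y=\sum_kw_k\mathcal N(y_k,\tau^2)$. Matching components with the same index gives
$$\mathrm{MW}_2(\eta_y,\eta_{y'})\le\|y-y'\|_w,\qquad\mathrm{TV}(\eta_y,\eta_{y'})\le\|y-y'\|_w/\tau.\tag{4}$$
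By (2) and the contraction property of $\mathcal T_0$,
$$\max_s\|y(\mathcal T_0\bar\eta_1(s))-y(\mathcal T_0\bar\eta_2(s))\|_w\le\gamma\,\overline{\mathrm W}_2(\bar\eta_1,\bar\eta_2).\tag{5}$$
Together with (1), these give (i).

**Proof of (ii).** By (4) and (5), the induced map on node vectors is a contraction of a finite-dimensional normed space. This gives a fixed point, which is unique by (i). Its means solve the ordinary Bellman equation. Since $\bar\eta^\pi=\mathcal T^\pi\bar\eta^\pi$, (i) and (3) give
$$\overline{\mathrm W}_2(\bar\eta_K,\bar\eta^\pi)\le\gamma\,\overline{\mathrm W}_2(\bar\eta_K,\bar\eta^\pi)+Ce^{-cK}.$$
This proves the $\mathrm W_2$ bound. Then (4) and (5) bound $\overline{\mathrm{TV}}(\bar\eta_K,\Pi_K\bar\eta^\pi)$ by $Ce^{-cK}$, and (3) gives the TV bound.

**Proof of (iii).** The density $f=\eta^\pi*\phi$ equals $\mathbb E\,\phi_{\sqrt V}$, where
$$V=1+\frac{\sigma_-^2}{1-\gamma^2}+(\sigma_+^2-\sigma_-^2)\sum_{i\ge0}\gamma^{2i}\xi_i$$
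and the $\xi_i$ are independent fair bits. Weight the law of $V$ by $(2\pi V)^{-1/2}$ and take its image $\lambda$ under $V\mapsto e^{-1/(2V)}$. Then $\lambda$ has compact support in $(0,1)$, and $f(\pm\sqrt j)=\int u^j\,d\lambda(u)$.

Choose $N=2^{\ell-1}\in(K,2K]$, and fix $m$ with $\gamma^{2m}\le1/3$. Condition on all bits except $\xi_0,\xi_m,\dots,\xi_{(\ell-1)m}$. This writes $\lambda$ as an average of measures with $2N$ atoms $u_k$, each of mass at least $c/N$. Two atoms whose free bits first differ at $\xi_{im}$ are at distance at least $c\gamma^{2mi}$, and each atom has $2^{\ell-1-i}$ such partners. Therefore
$$\prod_{k'\ne k}|u_k-u_{k'}|\ge e^{-CN}.$$
By Lagrange interpolation, the inverse of the matrix $(u_k^j)_{0\le j<2N}$ has entries at most $e^{CN}$ in absolute value.

With $\varepsilon=e^{-C'N}$ and $C'$ large, we can thus alter the masses, keeping them positive, so that the $j$-th moment changes by $(-1)^j\varepsilon$ for all $0\le j<2N$. Average over the conditioning. Then apply Gauss quadrature, which reproduces these $2N$ moments with $N$ atoms in $(0,1)$. Since $x\mapsto u^{x^2}$ is a multiple of a Gaussian density, we obtain a combination $f_N$ of $N$ Gaussian densities with
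$$(f_N-f)(\pm\sqrt j)=(-1)^j\varepsilon,\qquad0\le j<2N.$$

Suppose that $\eta\in\mathcal M_K$ and $\|\eta*\phi-f\|_\infty<\varepsilon$. Then $f_N-\eta*\phi$ alternates in sign at $4N-1$ points. This persists after a small perturbation making all variances distinct. A nontrivial combination of $n$ Gaussian densities with distinct variances has at most $2(n-1)$ real zeros (Kalai et al., 2010). So $4N-2\le2(N+K-1)$, contradicting $N>K$. Hence
$$\varepsilon\le\|\eta*\phi-f\|_\infty\le\min\{\mathrm W_1(\eta,\eta^\pi),\mathrm{TV}(\eta,\eta^\pi)\}.\qquad\square$$

### A.2 Proof of Theorem 2

Take one action and states $0,\dots,K+1$. State $0$ moves uniformly to one of the others, which are absorbing. For $|u|<1/2$, let $(a_1,\dots,a_{K+1})=(-1,u,1,3,5,\dots)$. Set $\bar\eta_u(0)=\mathcal N(0,1)$ and $\bar\eta_u(i)=\mathcal N(a_i/\gamma,1)$ for $i\ge1$. Then $u\mapsto\bar\eta_u$ is continuous, and
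$$(\mathcal T^\pi\bar\eta_u)(0)=\frac1{K+1}\sum_i\mathcal N(a_i,1+\gamma^2).$$

Let $u\neq0$. For any $K$ centers in the $(\mu,\sigma)$ plane, two of these $K+1$ points share a nearest center. The squared $\mathrm{MW}_2$ distance to $\mathcal M_K$ is therefore at least $(1-|u|)^2/(2(K+1))$. Equality holds exactly when the closest pair $\{u,\operatorname{sign}u\}$ is merged at its midpoint and all other components are kept. The projection is thus unique.

As $u\downarrow0$, its means tend to $-1,\frac12,3,\dots$ As $u\uparrow0$, they tend to $-\frac12,1,3,\dots$ The two limits differ. In dimension $d$, the same argument applies with the means on a line and the Euclidean cost in $(\mu,\Sigma^{1/2})$. $\square$

### A.3 Proof of Theorem 3

By scaling, take $\tau=1$. In this section, constants depend only on $b$, the norm $\|\cdot\|$ is that of $L^2(\phi)$, and $\beta=\sqrt{1+b^2}$. Let $\mathcal C\subset L^2(\phi)$ be the closed convex set of centered, non-decreasing, $b$-Lipschitz functions.

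For $t\in\mathcal C$, let $F$ and $p$ be the distribution function and density of $t(G)+G'$. Both are entire. Put $q=F^{-1}\circ\Phi$. The derivative of $F$ in a centered direction $v\in L^2(\phi)$ is
$$\dot F(x)=-\mathbb E[v(G)\phi(x-t(G))].$$

#### A.3.1 Smoothing estimates

**Lemma 1.** *There are $c_1\in(0,1]$ and $\alpha\in(0,1/4)$, depending only on $b$, such that for real $z$, $x=q(z)$ and complex $|\xi|\le c_1/(1+|x|)$:*

*(a) $1\le q'\le\beta$ and $|q(0)|\le\beta$. Thus $\phi(z)/\beta\le p(x)\le\phi(z)$.*

*(b) $|p(x+\xi)/p(x)-1|\le1/10$.*

*(c) $|\dot F(x+\xi)|\le C\|v\|\,p(x)\,e^{\alpha z^2}$.*

*(d) $\int_{\mathbb R}\dot F^2/p\le(b/\beta)^2\|v\|^2$.*

*Proof.* (a) The Gaussian isoperimetric inequality (Borell, 1975) says that the $\varepsilon$-neighborhood of a set of standard Gaussian measure $\Phi(z)$ has measure at least $\Phi(z+\varepsilon)$. Since $t(G)+G'$ is a $\beta$-Lipschitz function of $(G,G')$, we get $q'\le\beta$. The function $\phi\circ\Phi^{-1}$ is concave, so Jensen's inequality gives $p\le\phi\circ\Phi^{-1}\circ F$, that is, $q'\ge1$. Finally, the median is within one standard deviation of the mean.

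(b) Let $\mathbb E_x$ denote expectation given $t(G)+G'=x$, and put $U=t(G)-x$. Then
$$\frac{p(x+\xi)}{p(x)}=e^{-\xi^2/2}\,\mathbb E_xe^{\xi U},\qquad\mathbb E_xe^{U^2/2}=\frac{\phi(0)}{p(x)}\le e^{(x^2+b^2)/2},$$
the last step by Jensen's inequality. With $\ell^2=1+x^2+b^2$, we deduce $\mathbb E_xe^{|U|/\ell}\le e^{1/2}\,\mathbb E_xe^{U^2/(2\ell^2)}\le e$. The ratio is therefore bounded by $e^{3/2}$ on $|\xi|\le1/\ell$, and Schwarz's lemma gives (b).

(c) Define $p_*,q_*$ as $p,q$, but for $t(G)+G'/\sqrt2$, and write $x=q_*(z_*)$. By scaling, (a) and (b) apply to them with other constants, and $q_*$ is $\beta$-Lipschitz. We decrease $c_1$ accordingly. As $|\phi(u+iu')|^2$ is a constant times $e^{u'^2}\phi_{1/\sqrt2}(u)$, Cauchy–Schwarz gives
$$|\dot F(x+\xi)|^2\le C\|v\|^2p_*(x+\operatorname{Re}\xi)\le C\|v\|^2\phi(z_*).$$

Let $\theta=1/(1+2\beta^2)$. We claim that $z_*^2\ge(1+\theta/2)z^2-C$. By symmetry, assume $z\ge0$. If $z_*\le0$, then $z\le C$ by (a). Otherwise, $q_*(G)+G'/\sqrt2\ge x$ whenever $G\ge(1-\theta)z_*$ and $G'\ge\sqrt2\beta\theta z_*$. This variable has density $p$, and $(1-\theta)^2+2\beta^2\theta^2=1-\theta$. Hence
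$$e^{-z^2/2}\ge\Phi(-z)\ge c(1+z_*)^{-2}e^{-(1-\theta)z_*^2/2}\ge c\,e^{-(1-\theta/2)z_*^2/2}.$$
This proves the claim, and (c) follows from (a) with $\alpha=1/4-\theta/8$.

(d) By density, assume that $v$ is bounded. Let $f=-\dot F/p$, so that $f(x)=\mathbb E_xv(G)$, and let $u(y)=\mathbb Ef(y+G')$. Bessel's inequality for the functions $1$ and $G'$ gives $\mathbb Ef(y+G')^2\ge u(y)^2+u'(y)^2$. Since $u\circ t$ is centered, the Gaussian Poincaré inequality gives $\|u\circ t\|\le b\|u'\circ t\|$. Therefore
$$(1+b^{-2})\|u\circ t\|^2\le\int f^2p=\mathbb E[v(G)u(t(G))]\le\|v\|\,\|u\circ t\|,$$
which yields (d). $\square$

#### A.3.2 One cell

Let $n\ge1$, and let $m$ be a large integer depending only on $b$. Until $m$ is fixed at the end of Section A.3.4, no constant depends on it. Set
$$r=\frac{c_1}{12\beta n},\qquad h=\frac1{mn},\qquad\delta=\frac hr=\frac{12\beta}{c_1m}\le\frac1{10\beta}.$$
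Split $[-n,n]$ into $2mn^2$ cells $I$ of length $h$, with midpoints $z_I$ and weights $w_I=\int_I\phi$. These do not depend on $t$.

Given $t\in\mathcal C$, put $x_I=q(z_I)$ and $p_I=p(x_I)$. Let $D_I(\varrho)$ be the complex disc of radius $\varrho$ about $x_I$, and let $\|\cdot\|_I$ be the supremum norm on $D_I(4r)$. Since $1+|x_I|\le3\beta n$, Lemma 1(b,c) applies on this disc.

We allow complex perturbations $\tilde F$ of $F$, so that derivatives can later be bounded by Cauchy's estimate. Holomorphic dependence on a function is meant in the Banach space of bounded holomorphic functions. It is preserved by composition and uniform limits.

**Lemma 2.** *Let $\tilde F,g$ be holomorphic on $D_I(4r)$, with $\|\tilde F-F\|_I<rp_I/100$ and $\|g\|_I<r/100$. Put $H=\tilde F+\tilde F'g$. For $z\in I$, the equation $H(X)=\Phi(z)$ has a unique root $X(z)$ in $D_I(2r)$. It satisfies $|X(z)-x_I|\le r/8$ and is holomorphic in $(\tilde F,g)$. For bounded holomorphic $\psi$ on $D_I(4r)$, set*
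$$Y_I=\frac1{w_I}\int_IX(z)\phi(z)\,dz,\qquad E_I(g;\psi)=\int_I\phi(z)\int_{X(z)}^{Y_I}\frac{\psi(y)}{\tilde F'(y)}\,dy\,dz.$$
*Then $|E_I(g;\psi)|\le Ch^2\|\psi\|_I$. If $\|g\|_I,\|\hat g\|_I\le r/200$, then*
$$|E_I(g;\psi)-E_I(\hat g;\psi)|\le C\frac{h^2}r\|\psi\|_I\|g-\hat g\|_I.$$

*Proof.* Cauchy's estimate and Lemma 1(b) give $|\tilde F'/p_I-1|\le0.11$ and $|H-F|\le0.03\,rp_I$ on $D_I(3r)$. Hence $|H'/p_I-1|\le1/5$ on $D_I(2r)$. Since $\Phi(z)=F(q(z))$ and $|q(z)-x_I|\le\beta h/2\le r/20$, we also have $|H(x_I)-\Phi(z)|\le rp_I/10$.

The map $X\mapsto X-(H(X)-\Phi(z))/p_I$ is thus $1/5$-Lipschitz on $D_I(2r)$ and preserves the closed disc of radius $r/8$. Its iterates converge uniformly to the unique root, which is therefore holomorphic in the data.

Next, $|X'(z)|=\phi(z)/|H'(X(z))|\le2\beta$, so $|X(z)-Y_I|\le2\beta h$. With $w_I\le Chp_I$, this bounds $E_I$. The last inequality is Cauchy's estimate in $g$. $\square$

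#### A.3.3 The correction

Order the unit blocks of $[-n,n]$ from the center outwards:
$$B_1=[0,1],\quad B_2=[-1,0],\quad B_3=[1,2],\quad\dots,\quad B_{2n}=[-n,1-n].$$
Let $U_j=B_1\cup\dots\cup B_j$, and let $z_j$ be the midpoint of the leftmost cell of $B_j$. For holomorphic functions on $\bigcup_{I\subset U_j}D_I(4r)$, put
$$\|f\|_{(j)}=\max_{I\subset U_j}\|f\|_I/p_I,\qquad\mathcal B_j=\{\tilde F:\|\tilde F-F\|_{(j)}<r/100\}.$$

Since $\alpha<1/4$, we can fix $A$ with $A/(4A+2)>\alpha$. For $\tilde F\in\mathcal B_j$, let $a_j$ be the root $X(z_j)$ for $g=0$, and define
$$\omega_j(x)=e^{-A(x-a_j)^2}.$$
Let $S$ be the strip $|\operatorname{Im}x|<4r$, with supremum norm $\|\cdot\|_S$. Then
$$\|\omega_j\|_I\|1/\omega_j\|_I\le C\ \text{ for all }I,\qquad\|1/\omega_j\|_I\le C\ \text{ for }I\subset B_j,\qquad\sum_{i\le j}|\omega_i|\le C_0\ \text{ on }S.\tag{6}$$
The first bound holds because $|\omega_j'/\omega_j|\le Cn$ on each disc and $nr\le1$. The other two hold because $|a_i-q(z_i)|\le r$ and $1\le q'\le\beta$.

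Fix a real even function $\kappa$ whose Fourier transform is smooth, compactly supported and equal to $1$ on $[-1,1]$. It is entire, and $|\kappa(x)|\le C/(1+|x|^2)$ for $|\operatorname{Im}x|\le1$. Put $\kappa_n(x)=n\kappa(nx)$. The points $x_I$ are $h$-separated, $nh\le1$ and $8nr\le1$, so
$$h\sum_I\|\kappa_n(x-\cdot)\|_I\le C\qquad(x\in S).\tag{7}$$

Starting from $g_0=0$, we define $g_j=g_{j-1}+\omega_je_j$. Here $e_j$ solves
$$e_j(x)=L_j\big(e_j;\kappa_n(x-\cdot)\big),\tag{8}$$
where
$$L_j(e;\psi)=\sum_{I\subset U_j}E_I(g_{j-1}+\omega_je;\psi/\omega_j)-\sum_{I\subset U_{j-1}}E_I(g_{j-1};\psi/\omega_j).$$

**Lemma 3.** *Let $m$ be large enough. For each $j$ and $\tilde F\in\mathcal B_j$, the iteration of (8) started at $0$ converges uniformly on $S$. Its limit satisfies $\|e_j\|_S\le Ch$ and is holomorphic in $\tilde F\in\mathcal B_j$.*

*Proof.* Let $\varrho=r/(200C_0)$, and assume inductively that $\|e_i\|_S\le\varrho$ for $i<j$. For holomorphic $e,\hat e$ of norm at most $\varrho$, all first arguments of $E_I$ have norm at most $r/200$. Apply the first bound of Lemma 2 to the cells of $B_j$, and the second to the differences. With (6), this gives
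$$|L_j(e;\psi)|\le Ch^2\sum_I\|\psi\|_I,\qquad|L_j(e;\psi)-L_j(\hat e;\psi)|\le C\frac{h^2}r\|e-\hat e\|_S\sum_I\|\psi\|_I,\tag{9}$$
with $C$ independent of $j$. By (7), the map in (8) sends the ball of radius $\varrho$ into the ball of radius $Ch$, and is $C\delta$-Lipschitz. For large $m$, we have $Ch\le\varrho$ and $C\delta\le1/2$. The iterates are holomorphic in $\tilde F$ and converge uniformly on $\mathcal B_j$. $\square$

Now take $\tilde F=F$, $g=g_{2n}$ and $H=F+pg$. By uniqueness of the roots, all quantities are real on the real axis. The roots of adjacent cells also agree at their common endpoint. So $X$ is an increasing bijection from $[-n,n]$ onto an interval $J$. Lemma 3, (6) and Cauchy's estimate give
$$\|g\|_S\le Ch,\qquad|H'/p-1|\le C\delta\ \text{ on }J.\tag{10}$$

To the nodes $Y_I$, add one node $Y_0=0$ with weight $w_0=2\Phi(-n)$. Let $y^\circ(t)$ be the vector $Y$ minus its weighted mean.

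#### A.3.4 Non-expansion

Let $t_0,t_1\in\mathcal C$, $v=t_1-t_0$ and $t_\theta=t_0+\theta v$ for $\theta\in[0,1]$. The path $\theta\mapsto F_\theta$ is $C^1$ for the supremum norm on $S$, with derivative $\dot F$.

Fix $\theta$, and use the discs of $t=t_\theta$. For $\theta'$ close to $\theta$, we have $F_{\theta'}\in\mathcal B_{2n}$, and the centers $x_I$ move by less than $r$. The roots selected with the discs of $t_{\theta'}$ then lie in $D_I(2r)$. By uniqueness at every iteration, the construction for $t_{\theta'}$ coincides with the construction for $\tilde F=F_{\theta'}$. All quantities are therefore $C^1$ in $\theta$, and we denote their derivatives by a dot.

Cells in $U_j$ have $|z_I|\le|z_j|+1$, so Lemma 1(c) gives
$$V_j:=\|\dot F\|_{(j)}\le C\|v\|\,e^{\alpha(|z_j|+1)^2}.$$
Cauchy's estimate on $\mathcal B_j$ gives $\|\dot e_j\|_S\le C\delta V_j$. This is where the order of the blocks matters: $e_j$ does not depend on $F$ in later blocks, where $\dot F/p$ may be much larger. Also $a_j=q(z_j)$ and $|\dot a_j|=|\dot F(a_j)|/p(a_j)\le V_j$. Differentiating $g=\sum_j\omega_je_j$ and using $q'\ge1$, we get
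$$|\dot g(q(z))|\le C\delta\sum_jV_j\,e^{-A(z-z_j)^2/2}.$$
A Gaussian integral shows that $\|e^{-A(\cdot-z_j)^2/2}\|\le e^{-Az_j^2/(4A+2)}$. By the choice of $A$,
$$\Big(\int\dot g^2p\Big)^{1/2}\le C\delta\|v\|\sum_j\exp\Big(\alpha(|z_j|+1)^2-\frac{Az_j^2}{4A+2}\Big)\le C\delta\|v\|.\tag{11}$$

The interval $X(I)$ has length at most $2\beta h$. On it, Lemma 1(c) and Cauchy's estimate give $|\dot p|\le C\|v\|p_Ie^{\alpha z_I^2}/r$. With (10) and $2\alpha<1/2$, we obtain
$$\int_J\frac{(\dot pg)^2}p\le C\delta^2\|v\|^2\sum_Ih\,\phi(z_I)e^{2\alpha z_I^2}\le C\delta^2\|v\|^2.\tag{12}$$

We have $\dot H=\dot F+\dot pg+p\dot g$ and $\dot X=-\dot H(X)/H'(X)$. Apply Jensen's inequality on each cell, change variables, and use Lemma 1(d) with (10)–(12):
$$\sum_Iw_I\dot Y_I^2\le\int_{-n}^n\dot X^2\phi=\int_J\frac{\dot H^2}{H'}\le(1+C\delta)\Big(\frac b\beta+C\delta\Big)^2\|v\|^2.$$
Since $b<\beta$, we can now fix $m$ so that the right-hand side is at most $\|v\|^2$. Centering is an orthogonal projection for $\|\cdot\|_w$. Integrating in $\theta$ therefore gives
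$$\|y^\circ(t_1)-y^\circ(t_0)\|_w\le\|t_1-t_0\|.$$

For a general $\nu$ with mean $\mu$, define
$$y_k(\nu)=\mu+y_k^\circ\big(P_{\mathcal C}(t_\nu-\mu)\big),$$
where $P_{\mathcal C}$ is the metric projection onto $\mathcal C$ in $L^2(\phi)$. It is non-expansive because $\mathcal C$ is closed and convex. Hence
$$\|y(\nu)-y(\nu')\|_w^2\le(\mu-\mu')^2+\|(t_\nu-\mu)-(t_{\nu'}-\mu')\|^2=\|t_\nu-t_{\nu'}\|^2=\mathrm W_2^2(\nu,\nu').$$
This proves (2).

#### A.3.5 Accuracy

By translation, assume $t=t_\nu\in\mathcal C$. Let $f(y)=y$, or $f(y)=\phi(x-y)$ for some real $x$. All bounds below are uniform in $x$. Put $\psi=f'p$ and $\psi_j=\psi\omega_j$.

The function $\psi_j$ is entire, and $\int|\psi_j(u+iu')|\,du\le Ce^{Cu'^2}$. Shifting the contour gives $|\hat\psi_j(\xi)|\le Ce^{-c\xi^2}$. Since $\hat\kappa_n=1$ on $[-n,n]$, it follows that
$$\|\kappa_n*\psi_j-\psi_j\|_S\le Ce^{-cn^2}.$$
By (8), Fubini's theorem and (9),
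$$\int_{\mathbb R}\psi\,\omega_je_j=L_j(e_j;\kappa_n*\psi_j)=L_j(e_j;\psi_j)+O(e^{-cn^2}).$$
The terms $L_j(e_j;\psi_j)$ telescope to $\sum_IE_I(g;\psi)$. Summing over $j$ and using $\psi/p=f'$, we get
$$\int_{\mathbb R}f'pg=\sum_Iw_If(Y_I)-\int_JfH'+O(e^{-cn^2}).$$

The endpoints of $J$ are within $r$ of $q(\pm n)$. By Lemma 1(a), the integrals outside $J$ and the boundary terms are $O(e^{-cn^2})$ in the following integration by parts:
$$\int_JfH'=\int_{\mathbb R}fp-\int_{\mathbb R}f'pg+O(e^{-cn^2}).$$
Combining the last two displays gives
$$\sum_Iw_If(Y_I)=\int_{\mathbb R}fp+O(e^{-cn^2}).$$

With $f(y)=y$, this shows that centering moves the nodes by $O(e^{-cn^2})$. The weight $w_0$ is of the same order. With $f(y)=\phi(x-y)$, it shows that the difference $\Delta$ between the densities of $\Pi_K\eta$ and $\eta=p*\phi$ satisfies $\|\Delta\|_\infty\le Ce^{-cn^2}$.

The nodes lie in $[-Cn,Cn]$, and $\eta$ has sub-Gaussian tails. Splitting the integral at $|x|=C'n$ gives $\int(1+x^2)|\Delta|\le Ce^{-cn^2}$. This bounds TV. It also bounds $\mathrm W_2$, since leaving the common mass in place gives $\mathrm W_2^2\le2\int x^2|\Delta|$.

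Finally, take the largest $n$ with $2mn^2+1\le K$, so that $n^2\ge cK$. If $K\le2m$, use a single node at the mean and enlarge $C$. This proves (3). $\square$

### A.4 Proof of Theorem 4

**Proof of (i).** The laws $D_u$ form an exponential family, so they increase stochastically with $u$. Their mean $\mu(u)$ is continuous and strictly increasing, and $\mu(u+h)=\mu(u)+h$. Let $U$ be uniform on $(0,1)$, and let $\mathsf r(y,U)$ be the $U$-quantile of $D_{\mu^{-1}(y)}$. This variable has mean $y$, is non-decreasing in $y$, and satisfies $\mathsf r(y+h,U)=\mathsf r(y,U)+h$.

If $kh\le y-y'\le(k+1)h$, the difference $\mathsf r(y,U)-\mathsf r(y',U)$ therefore takes only the values $kh$ and $(k+1)h$. Its mean is $y-y'$, so
$$\mathbb E|\mathsf r(y,U)-\mathsf r(y',U)|=|y-y'|,\qquad\mathbb E|\mathsf r(y,U)-\mathsf r(y',U)|^2=\chi(y-y'),\tag{13}$$
where $\chi$ is the piecewise linear interpolant of $x^2$ on $h\mathbb Z$. As $\chi$ is convex and $\chi(0)=0$, we have $\chi(\gamma kh)\le\gamma(kh)^2$ for all $k\in\mathbb Z$.

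On $\mathcal G$, $\mathrm{MW}_2$ is the $\mathrm W_2$ distance between the laws of the component means. Couple two updates with the same reward, next pair, Gaussian noise and uniform variables, and couple the component means optimally at the next pair. Before rounding, the two variables differ by $\gamma$ times a vector of $h\mathbb Z^d$. Apply (13) to each coordinate. Clipping is 1-Lipschitz, so $\overline{\mathrm{MW}}_2^2$ contracts by $\gamma$. The space $\mathcal G^{\mathcal S}$ is compact, so there is a unique fixed point.

**Proof of (ii).** Here we use $\mathrm W_1$ for the $\ell_1$ norm, which dominates the Euclidean one. The first identity in (13) shows that $\Pi_{\mathcal G}\mathcal T^\pi$ is $\gamma$-Lipschitz for $\overline{\mathrm W}_1$ on all return functions with finite first moments. Hence
$$\overline{\mathrm W}_1(\bar\eta_{\mathcal G},\bar\eta^\pi)\le\overline{\mathrm W}_1(\Pi_{\mathcal G}\bar\eta^\pi,\bar\eta^\pi)/(1-\gamma).$$

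By Poisson summation,
$$\vartheta_\sigma(u):=h\sum_k\phi_\sigma(kh-u)=1+2\sum_{l\ge1}e^{-2\pi^2l^2\sigma^2/h^2}\cos(2\pi lu/h).$$
Completing the square gives
$$(D_u*\phi_\tau)(x)=\phi_{\sqrt2\tau}(x-u)\,\frac{\vartheta_{\tau/\sqrt2}((x+u)/2)}{\vartheta_\tau(u)},\qquad\mu(u)-u=\tau^2\frac{\vartheta_\tau'(u)}{\vartheta_\tau(u)}.$$
With our choice of $h$, the first ratio is $1+O(e^{-L})$ and $\mu(u)-u=O(\tau e^{-L})$, with absolute constants. So the law of $\mathsf r(y,U)+\tau G$ is within $O(\tau e^{-L})$ of $\mathcal N(y,2\tau^2)$ in $\mathrm W_1$. Given $Y$, coordinates are independent, so the error without clipping is $O(d\tau e^{-L})$.

Let $Z\sim\bar\eta^\pi(s)$. By Jensen's inequality and the previous bound, clipping coordinate $i$ costs at most
$$\mathbb E\big(|\mathsf r(Y_i,U)+\tau G|-Nh\big)_+\le\mathbb E(|Z_i|-Nh)_++O(\tau e^{-L}).$$
The law of $Z_i$ is an average of Gaussians with means bounded by $\bar M$ and standard deviations bounded by $\bar\sigma$. The last expectation is thus at most $\bar\sigma\,\mathbb E(|G|-\sqrt{2L})_+\le\bar\sigma e^{-L}$. This proves the first bound of (ii). The second follows from $K^{1/d}\le CL$.

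**Proof of (iii).** Now let $N\ge2$ be a free integer, and let $v_1,\dots,v_N$ be equally spaced from $\sigma_-^2$ to $\sigma_+^2$. The first state has reward
$$\sum_{i\in\{1,\dots,N\}^d}\lambda_i\,\mathcal N\big(0,\operatorname{diag}(v_{i_1},\dots,v_{i_d})\big)$$
and moves to an absorbing state with reward $\mathcal N(0,\sigma_-^2I_d)$. Call its return law $\eta_\lambda$.

Let $\Lambda(\eta)$ be the vector of values of the density $\eta*\mathcal N(0,I_d)$ at the points $(\sqrt{j_1},\dots,\sqrt{j_d})$, for integers $0\le j_k<N$. The map $\Lambda$ is 1-Lipschitz from $\mathrm W_1$ to the supremum norm.

The linear map $\lambda\mapsto\Lambda(\eta_\lambda)$ is the $d$-th tensor power of a matrix $(c_iu_i^j)$ with $c_i\ge c$, $u_i\in(0,1)$ and $|u_i-u_{i'}|\ge c|i-i'|/N$. By Lagrange interpolation, its inverse has norm at most $e^{CN}$. Let all weights but one range over the multiples of $e^{-N}N^{-d}$ in $[0,N^{-d}]$. This gives at least $e^{N(N^d-1)}$ vectors $\Lambda(\eta_\lambda)$ that are more than $4\varepsilon$ apart, where $\varepsilon=e^{-C_1N}$.

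On the other hand, $\Lambda(\mathcal N(\mu,\Sigma))$ is Lipschitz in $(\mu,\Sigma)$, with a constant depending only on $d$. Its norm is at most $\varepsilon/2$ unless both $\|\Sigma\|$ and $\|\mu\|$ are at most $e^{CN}$. These vectors thus have an $\varepsilon/2$-net with $e^{CN}$ points. For $K\le N^d$, rounding the weights to multiples of $\varepsilon/(2K)$ yields an $\varepsilon$-net of $\Lambda(\mathcal M_K^d)$ with at most $e^{C_2KN}$ points, where $C_2\ge1$.

Choose the least $N$ with $N^d-1>C_2K$, so that $N\le CK^{1/d}$. If every $\eta_\lambda$ were within $\varepsilon$ of an element of $\mathcal M_K^d$, two of the separated vectors would be within $2\varepsilon$ of the same net point. This is impossible, which proves (iii). $\square$
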